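\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcU}{\mathcal U}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Erl}{\operatorname{Erl}}

\begin{document}

\title{Sharp Minimax Inequalities for Impulse Control\\ Under Nonlinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
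\maketitle

\begin{abstract}
We compare the robust value $Y=\inf_u\sup_\Prob$ of a non-Markovian impulse control problem with the least favourable value $L=\sup_\Prob\inf_u$. The family of models may be non-dominated. It is assumed to be convex, independent of the control, and to satisfy the usual measurability, conditioning and pasting conditions. In contrast to optimal stopping, the two values can differ, and we determine by how much.

For a position in a compact convex subset of $\R^d$, with non-negative, bounded, convex, Lipschitz state costs and a fixed cost per intervention, we prove that $Y\leq(d+2)L$. When a proportional cost is added, the best constant is still $3$ for $d=1$ and is finite for every $d$, but it is at least $2^d$. We then consider multiple stopping on finitely many dates, with bounded non-negative payments and at most one exercise per date. For $k$ compulsory purchases, $Y\leq\frac{2k}{k+1}L$. For $k$ exercise rights, the robust reward is at least $1-\Erl(k,k-1)\geq15/19$ times the least favourable one, where $\Erl$ is Erlang's loss function. No continuity in the path is needed. The constants $d+2$, $\frac{2k}{k+1}$ and $1-\Erl(k,k-1)$ are optimal, already for $G$-expectation and path-dependent Lipschitz data.
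\end{abstract}

\section{Introduction}
We compare the two numbers
\begin{align}\label{eq:YL}
Y:=\inf_{u\in\mcU}\sup_{\Prob\in\mcP}\E^\Prob[J(u)]\qquad\text{and}\qquad L:=\sup_{\Prob\in\mcP}\inf_{u\in\mcU}\E^\Prob[J(u)],
\end{align}
where $J(u)$ is the path-dependent cost of an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$ and $\mcP$ is a possibly non-dominated set of laws on path space. The robust value $Y$ is the cost that can be guaranteed without knowing the model. The least favourable value $L$ is obtained by solving the classical problem in each model and taking the worst outcome. We always have $L\leq Y$. If the inequality is strict, then no control is optimal in a model that is a worst case for that control.

Nutz and Zhang \cite{NZ} proved that $Y=L$ for optimal stopping, under uniform continuity assumptions. Perninge \cite{Per} extended their theory to impulse control, but with a different lower value: his adversary chooses a non-anticipative map from controls to measures, and can therefore react to the interventions. When $\mcP$ describes a price or a demand that the controller does not influence, this leaves two questions. Is the reaction needed? If so, what does the least favourable value say about the robust one?

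We show that the reaction is needed, and we find the exact worst-case ratio between the two values for several standard problems. Throughout, the family of models is independent of the control, convex, and satisfies the conditions of Nutz and van Handel \cite{NvH}. The data need only be Borel measurable in the path.

Our first result concerns the cost
\begin{align}\label{eq:convex-cost}
J(u)=\int_0^Tf(t,\omega,X^u_t)\,dt+g(\omega,X^u_T)+\sum_{j=1}^N\big(K+\kappa\|\beta_j-\beta_{j-1}\|\big).
\end{align}
Here the position $X^u$ is reset to $\beta_j$ at time $\tau_j$ and lies in a compact convex subset of $\R^d$. The functions $f$ and $g$ are non-negative and bounded, and they are convex and Lipschitz in the position. If $\kappa=0$ or $d=1$, then
\begin{align}\label{eq:main1}
L\leq Y\leq(d+2)L.
\end{align}
For $\kappa>0$ and $d\geq2$ the inequality holds with a constant that depends only on $d$, but this constant must be at least $2^d$. Thus the convex term $\kappa\|\cdot\|$ changes the growth in $d$ from linear to at least exponential. We do not determine the best constant in this last case.

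Our second result concerns multiple stopping with bounded non-negative payments on finitely many dates and at most one exercise per date, as in swing contracts \cite{JRT}. If $k$ purchases have to be made, then
\begin{align}\label{eq:main2}
L\leq Y\leq\frac{2k}{k+1}\,L.
\end{align}
If instead the controller has $k$ rights and maximizes the reward, then the robust reward $\bar Y$ and the least favourable reward $\bar L$ satisfy
\begin{align}\label{eq:main3}
\gamma_k\bar L\leq\bar Y\leq\bar L,\qquad\gamma_k:=1-\Erl(k,k-1),\qquad\Erl(j,a):=\frac{a^j/j!}{\sum_{i=0}^ja^i/i!}.
\end{align}
The sequence $\gamma_k$ begins $1,\frac45,\frac{15}{19}$, is smallest at $k=3$ and tends to $1$. For $k=1$, both results reduce to the minimax identity for optimal stopping.

Our third result is that the constants in \eqref{eq:main1}--\eqref{eq:main3} are optimal for every $d$ and $k$. This is so even for bounded Lipschitz path-dependent data under $G$-expectation, however short the volatility interval is. In particular, the strategies in \cite{Per} cannot be replaced by single measures.

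The upper bounds rest on an exact identity: $L$ is the limit of the robust cost per unit of a large \emph{fleet} of identical systems that face the same path. We then construct a single control that follows such a fleet.\\

\textbf{Related literature} The closest works are \cite{NZ} and \cite{Per}. Further minimax results for a single stopping time are in \cite{BY,Per26}. Robust switching is treated in \cite{BCP}, and multiple stopping under ambiguity in \cite{LSSS}. It is known that differential games of control against control need not have a value, see Buckdahn's example in \cite{PZ}. The minimax identity for stopping can also fail when the models are not stable under pasting \cite{BHZ}. Randomized decisions under ambiguity are studied in \cite{BK,DKW}. We are not aware of earlier sharp comparisons of $Y$ and $L$ for \eqref{eq:convex-cost} or for multiple stopping.

The difference between $Y$ and $L$ corresponds to that between adaptive and oblivious adversaries in the theory of online algorithms \cite{BBKTW}. From that theory \cite{BLS,MMS} we take the device of proving lower bounds by averaging over several controls. The proof of \eqref{eq:main1} applies the Helly argument behind the centerpoint theorem \cite{Rado} to the zonoid regions of \cite{KM}. For proportional costs we use a theorem of Fefferman and Shvartsman \cite{FS}. The proofs of \eqref{eq:main2} and \eqref{eq:main3} use Bellman functions, in the spirit of prophet inequalities \cite{HK}. Erlang's function and the constant $15/19$ also appear in guarantees for static pricing of reusable resources \cite{BES,ES}. We know of no reduction between that problem and ours.\\

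\textbf{Outline} Section~\ref{sec:prel} contains the setting and the results that we quote. In Section~\ref{sec:fleet} we identify $L$ with the value of a large fleet. Section~\ref{sec:convex} treats the cost \eqref{eq:convex-cost} and Section~\ref{sec:stop} treats multiple stopping. The examples under $G$-expectation are constructed in Section~\ref{sec:sharp}.

\section{Preliminaries\label{sec:prel}}
\subsection{Notation}
We fix a horizon $T>0$ and use the following notation.
\begin{itemize}
\item $\Omega$ is the space of continuous paths $[0,T]\to\R^{d_0}$ that start at $0$, with the supremum norm. The set $\mathfrak P(\Omega)$ of probability measures on $\Omega$ carries the weak topology.
\item $B$ is the canonical process, $(\mcF_t)$ is its raw filtration, and $\mcF^*_t$ is the universal completion of $\mcF_t$.
\item $U\subset\R^d$ is compact, and $D^k$ is the set of all $\bv=(t_j,b_j)_{j=1}^k$ with $0\leq t_1\leq\dots\leq t_k\leq T$ and $b_j\in U$. We use the maximum distance on $D^k$. The sequence $\bv$ truncated after $j$ entries is denoted $[\bv]_j$.
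\item $\mcU$ is the set of controls $u=(\tau_j,\beta_j)_{j=1}^N$. The $\tau_j$ are non-decreasing $(\mcF^*_t)$-stopping times with values in $[0,T]\cup\{\infty\}$, each $\beta_j$ is $U$-valued and $\mcF^*_{\tau_j}$-measurable, and $N:=\#\{j:\tau_j\leq T\}$ is finite on every path. We use the universal completion because our data are only Borel.
\item A \emph{fleet} is a tuple $\bu=(u^1,\dots,u^M)$ of controls, called its members. Its cost is $J(\bu):=\frac1M\sum_{l=1}^MJ(u^l)$.
\end{itemize}

\subsection{Assumptions}
For each $(t,\omega)$ we are given a non-empty set $\mcP(t,\omega)\subset\mathfrak P(\Omega)$ that depends on $\omega$ only through $\omega_{\cdot\wedge t}$. Its elements are concentrated on the paths that agree with $\omega$ on $[0,t]$. We set $\mcP:=\mcP(0,\omega)$ and $\mcE[\cdot]:=\sup_{\Prob\in\mcP}\E^\Prob[\cdot]$. The following is assumed throughout.

\begin{ass}\label{ass:P}
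Let $s\leq t$, $\omega\in\Omega$ and $\Prob\in\mcP(s,\omega)$.
\begin{enumerate}[a)]
\item The graph $\{(\omega',\Prob'):\Prob'\in\mcP(t,\omega')\}$ is analytic.
\item For $\Prob$-a.e.\ $\omega'$, the conditional law of $\Prob$ given $\mcF_t$ at $\omega'$ belongs to $\mcP(t,\omega')$.
\item If $\nu$ is an $\mcF_t$-measurable kernel with $\nu(\omega')\in\mcP(t,\omega')$ for $\Prob$-a.e.\ $\omega'$, then $\int\nu\,d\Prob\in\mcP(s,\omega)$.
\item The set $\mcP(s,\omega)$ is convex.
\end{enumerate}
\end{ass}

Conditions a)--c) are those of \cite{NvH}, written without shifting the paths and required only at deterministic times. The basic example is $G$-expectation. There $d_0=1$, and $\mcP(t,\omega)$ consists of the laws under which $B$, after time $t$, is a martingale with volatility in an interval $[\underline\sigma,\overline\sigma]$. Conditions a)--c) hold by \cite[Theorem 4.3]{NvH}. The volatility constraint says that $B_r^2-\underline\sigma^2r$ is a submartingale and $B_r^2-\overline\sigma^2r$ is a supermartingale. These properties are preserved under mixtures, so d) holds as well.

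For general impulse control problems we make the following assumption.

\begin{ass}\label{ass:J}
For $\bv\in D^k$ we have $J(\omega,\bv)=\varphi(\omega,\bv)+\sum_{j=1}^kc(\omega,[\bv]_j)$, where $\varphi$ and $c$ are Borel, $|\varphi|\leq C_0$ and $0<\delta\leq c\leq C_0$. Moreover, $J(\omega,\cdot)$ is continuous on each $D^k$, and its modulus of continuity $m_k(\omega,\cdot)$ satisfies $\mcE[m_k(\cdot,\eps)]\to0$ as $\eps\to0$.
\end{ass}

\subsection{Selection and minimax theorems}
Besides Helly's theorem we need three known results.

\begin{thm}\label{thm:quoted}
\begin{enumerate}[i)]
\item \emph{(\cite[Propositions 7.47 and 7.50]{BS})} Let $V:\mathfrak P(\Omega)\to\R$ be bounded and Borel. Then $W(\omega):=\sup_{\Prob\in\mcP(t,\omega)}V(\Prob)$ is universally measurable. For each $\eta>0$ there is a universally measurable $\nu$ such that $\nu(\omega)\in\mcP(t,\omega)$ and $V(\nu(\omega))\geq W(\omega)-\eta$ for all $\omega$.
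\item \emph{(Fan \cite{Fan})} Let $\Pi$ be compact and convex and let $\mathcal Q$ be convex. If $F:\Pi\times\mathcal Q\to\R$ is continuous and convex in the first variable and concave in the second, then $\min_\Pi\sup_{\mathcal Q}F=\sup_{\mathcal Q}\min_\Pi F$.
\item \emph{(Fefferman and Shvartsman \cite{FS})} Let $Z$ map a metric space to the non-empty compact convex subsets of a $d$-dimensional normed space. Suppose that the restriction of $Z$ to every set of at most $2^d$ points has a $\lambda$-Lipschitz selection. Then $Z$ has a $\Gamma_d\lambda$-Lipschitz selection, where $\Gamma_d\geq1$ depends only on $d$.
\end{enumerate}
\end{thm}

\section{Value of the game against a fixed model\label{sec:fleet}}
In this section we prove the following minimax identity.

\begin{thm}\label{thm:fleet}
Under Assumptions \ref{ass:P} and \ref{ass:J},
\begin{align*}
L=\lim_{M\to\infty}\ \inf_{\bu\in\mcU^M}\mcE[J(\bu)].
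\end{align*}
The identity remains true if only fleets that take finitely many values, as functions of $\omega$, are admitted.
\end{thm}

Equivalently, $L$ is the value when the controller may draw one of finitely many controls by a lottery that the adversary does not see. We first consider problems with finitely many decisions.

\begin{defn}
A \emph{finite problem} consists of dates $0=t_0\leq t_1<\dots<t_n\leq T$, a finite non-empty set $\mcA$ of sequences $a=(a_1,\dots,a_n)$, and bounded Borel costs $J(\cdot,a)$. A \emph{policy} is a map $u:\Omega\to\mcA$ such that $u_i$ is $\mcF^*_{t_i}$-measurable for each $i$. The values $Y$ and $L$ are defined by \eqref{eq:YL}, with policies in place of controls.
\end{defn}

Let $\mcA_i$ be the set of initial segments of length $i$ of the elements of $\mcA$. For $h\in\mcA_i$ and $\bh=(h^1,\dots,h^M)\in\mcA_i^M$ we set
\begin{align*}
V(h,\Prob)&:=\inf\big\{\E^\Prob[J(u)]:u\text{ is a policy with }(u_1,\dots,u_i)\equiv h\big\},\\
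V(\bh,\Prob)&:=\frac1M\sum_{l=1}^MV(h^l,\Prob),\qquad W_t(\bh)(\omega):=\sup_{\Prob\in\mcP(t,\omega)}V(\bh,\Prob).
\end{align*}
For the empty histories, $W_0$ equals $L$.

\begin{lem}\label{lem:super}
The variable $W_t(\bh)$ is $\mcF^*_t$-measurable. For $s\leq t$ and $\Prob\in\mcP$, we have $\E^\Prob[W_t(\bh)\,|\,\mcF_s]\leq W_s(\bh)$, $\Prob$-a.s.
\end{lem}

\begin{proof}
Choose increasing countable algebras $\mathcal G_i$ that generate $\mcF_{t_i}$. There are countably many policies such that the level sets of each $u_i$ lie in $\mathcal G_i$. Under any given measure, every policy agrees with one of these outside a set of arbitrarily small probability. To see this, approximate each $u_i$ in probability and then, in order of time, replace any inadmissible action by a fixed admissible one. A constant initial segment is preserved by this procedure. Hence $V(h,\cdot)$ is a countable infimum of Borel functions, and measurability follows from Theorem~\ref{thm:quoted}.i).

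Let $\Prob'\in\mcP(s,\omega)$ and take $\nu$ from Theorem~\ref{thm:quoted}.i). After composing $\nu$ with $\omega'\mapsto\omega'_{\cdot\wedge t}$ and changing it on a $\Prob'$-null set, we may assume that it is $\mcF_t$-measurable. Then $\bar\Prob:=\int\nu\,d\Prob'$ belongs to $\mcP(s,\omega)$. Every policy $u$ that starts with $h$ satisfies
\begin{align*}
\E^{\bar\Prob}[J(u)]=\int\E^{\nu}[J(u)]\,d\Prob'\geq\int V(h,\nu)\,d\Prob'.
\end{align*}
Therefore $W_s(\bh)(\omega)\geq V(\bh,\bar\Prob)\geq\E^{\Prob'}[W_t(\bh)]-\eta$. We let $\eta\to0$ and apply the result to the conditional laws of $\Prob$, using Assumption~\ref{ass:P}.b).
\end{proof}

\begin{lem}\label{lem:fleet}
Consider a finite problem, let $M\geq1$ and set $\eps_M:=|\mcA|\,\|J\|_\infty/M$. There is a fleet $\bu$ of $M$ policies such that, with $\bh_i$ its history through date $i$, the variables $G_i:=W_{t_i}(\bh_i)$ satisfy
\begin{align}\label{eq:G}
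G_0=L,\qquad\E^\Prob[G_i\,|\,\mcF_{t_{i-1}}]\leq G_{i-1}+\eps_M\quad\text{for all }\Prob\in\mcP.
\end{align}
Moreover, $\mcE[J(\bu)]\leq L+n\eps_M$.
\end{lem}

\begin{proof}
Fix $\omega$ and $\bh\in\mcA_{i-1}^M$. Let $\Pi$ be the set of probability vectors on $\mcA_i$ whose image on $\mcA_{i-1}$ is the empirical distribution of $\bh$. Under any $\Prob\in\mcP(t_i,\omega)$ the $\sigma$-field $\mcF^*_{t_i}$ is trivial. Hence $V(h^l,\Prob)$ is the minimum of $V(h',\Prob)$ over the extensions $h'\in\mcA_i$ of $h^l$, and
\begin{align*}
V(\bh,\Prob)=\min_{\pi\in\Pi}\sum_{h'\in\mcA_i}\pi(h')V(h',\Prob).
\end{align*}
The sum is linear in $\pi$ and concave in $\Prob$, and $\mcP(t_i,\omega)$ is convex. By Theorem~\ref{thm:quoted}.ii) there is a $\pi\in\Pi$ such that
\begin{align*}
\sum_{h'\in\mcA_i}\pi(h')V(h',\Prob)\leq W_{t_i}(\bh)(\omega)\quad\text{for all }\Prob\in\mcP(t_i,\omega).
\end{align*}
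Round each $\pi(h')$ up or down to a multiple of $1/M$, keeping the image on $\mcA_{i-1}$ fixed. The result is the empirical distribution of an extension $\bh'\in\mcA_i^M$ of $\bh$, and $W_{t_i}(\bh')(\omega)\leq W_{t_i}(\bh)(\omega)+\eps_M$.

We define $\bh_i$ recursively as the first extension of $\bh_{i-1}$, in a fixed ordering, that minimizes $W_{t_i}$. Then $\bh_i$ is $\mcF^*_{t_i}$-measurable and $G_i\leq W_{t_i}(\bh_{i-1})+\eps_M$. Since $\bh_{i-1}$ takes finitely many values, Lemma~\ref{lem:super} gives \eqref{eq:G}. Finally, Assumption~\ref{ass:P}.b) gives $\E^\Prob[J(\bu)\,|\,\mcF_{t_n}]\leq G_n$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fleet}]
For every fleet and every $\Prob$ we have $\E^\Prob[J(\bu)]\geq\inf_u\E^\Prob[J(u)]$. Hence $\mcE[J(\bu)]\geq L$.

For the converse, fix $\Prob\in\mcP$. Since doing nothing costs at most $C_0$, we need only consider controls with $\E^\Prob[J(u)]\leq C_0$. These satisfy $\E^\Prob[N]\leq2C_0/\delta$. As $J([u]_k)\leq J(u)+2C_0\mathbf 1_{\{N>k\}}$, truncation after $k$ interventions adds at most $4C_0^2/(\delta k)$ to the expected cost. Next, round the times up to a grid of mesh at most $\eps$ that contains $0$ and $T$, and round the impulses to a finite $\eps$-net of $U$. This adds at most $\sum_{j\leq k}\mcE[m_j(\cdot,\eps)]$.

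The resulting controls are policies of a finite problem, in which an action is a possibly empty list of impulses and the lists have total length at most $k$. Both error bounds are independent of $\Prob$. Given $\eta>0$, we can thus choose $k$ and then $\eps$ so that the least favourable value of the finite problem is at most $L+\eta$. Every policy of that problem is a control with finitely many values, so Lemma~\ref{lem:fleet} completes the proof.
\end{proof}

\section{A minimax inequality for convex costs\label{sec:convex}}
Let $U$ be compact and convex and fix $\beta_0=x_0\in U$. We set $X^u_t:=\beta_j$, where $j$ is the number of interventions in $[0,t]$. Let $J$ be given by \eqref{eq:convex-cost}, with $K>0$, $\kappa\geq0$ and an arbitrary norm. We assume that $f$ and $g$ are non-negative, bounded and Borel, and that they are convex and uniformly Lipschitz in the position. Then $J(\omega,\cdot)$ is Lipschitz on each $D^k$, uniformly in $\omega$, so Assumption~\ref{ass:J} holds.

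\begin{thm}\label{thm:convex}
In this setting the following holds.
\begin{enumerate}[i)]
\item If $\kappa=0$ or $d=1$, then $L\leq Y\leq(d+2)L$.
\item In all cases $Y\leq C_dL$, where $C_d:=\Gamma_d(d2^d+2)$ depends only on $d$.
\end{enumerate}
\end{thm}

Without the fixed cost we could follow the mean position of a fleet. The mean, however, moves whenever one member does. We need a point that remains a weighted mean of the other members, with controlled weights, when any small part of the fleet leaves.

Let $\lambda>1$ and call $I\subset\{1,\dots,M\}$ \emph{large} if $|I|\geq(1-1/\lambda)M$. For $\bx=(x^1,\dots,x^M)\in(\R^d)^M$ we define
\begin{align*}
Z^\lambda_I(\bx):=\Big\{\sum_{l\in I}\alpha_lx^l:\ 0\leq\alpha_l\leq\frac\lambda M,\ \sum_{l\in I}\alpha_l=1\Big\},\qquad Z^\lambda(\bx):=\bigcap_{I\text{ large}}Z^\lambda_I(\bx).
\end{align*}
These sets are compact and convex. We equip $(\R^d)^M$ with the metric $\varrho(\bx,\by):=\frac1M\sum_l\|x^l-y^l\|$.

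\begin{lem}\label{lem:helly}
If $\lambda\geq d+2$, then $Z^\lambda(\bx)$ is non-empty.
\end{lem}

\begin{proof}
Any $d+1$ large sets have at least $(1-(d+1)/\lambda)M\geq M/\lambda$ indices in common. The mean of the points with these indices belongs to all $d+1$ corresponding sets $Z^\lambda_I(\bx)$. The claim follows from Helly's theorem.
\end{proof}

\begin{lem}\label{lem:lip}
\begin{enumerate}[i)]
\item If $d=1$ and $M$ is divisible by $3$, then $Z^3$ has a $3$-Lipschitz selection.
\item If $\lambda=d2^d+2$, then $Z^\lambda$ has a $\Gamma_d\lambda$-Lipschitz selection for every $M$.
\end{enumerate}
\end{lem}

\begin{proof}
i) Let $M=3m$. Sort the points and let $z(\bx)$ be the mean of the middle $m$. A large set $I$ omits at most $m$ indices. Hence the mean of its $m$ smallest points is at most $z(\bx)$, and the mean of its $m$ largest points is at least $z(\bx)$. Both means lie in the interval $Z^3_I(\bx)$, and so does $z(\bx)$. Sorting does not increase $\ell^1$-distances, which gives $\|z(\bx)-z(\by)\|\leq3\varrho(\bx,\by)$.

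ii) Take configurations $\bx_1,\dots,\bx_r$ with $r\leq2^d$. Apply Lemma~\ref{lem:helly} in $\R^{dr}$ to the $M$ points $(x_1^l,\dots,x_r^l)$. This gives a point $(z_1,\dots,z_r)$, and by projection $z_i\in Z^\lambda(\bx_i)$ for each $i$. Taking $I=\{1,\dots,M\}$, we see that $z_i=\sum_l\alpha_lx_i^l$ with weights $\alpha_l\in[0,\lambda/M]$ that do not depend on $i$. Thus $\|z_i-z_j\|\leq\lambda\varrho(\bx_i,\bx_j)$, and Theorem~\ref{thm:quoted}.iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\eta>0$. By Theorem~\ref{thm:fleet} there is a fleet $\bu$ with finitely many values such that $M$ is divisible by $3$ and $\mcE[J(\bu)]\leq L+\eta$. Let $z$ be a selection of $Z^\lambda$. Note that $z$ maps $U^M$ into $U$ and that $z(x_0,\dots,x_0)=x_0$.

We define a control $u$ as follows. Let $I_t$ be the set of members that have not intervened since the last intervention of $u$, or since the start if $u$ has not yet intervened. Whenever the fleet's interventions at time $t$ make this set cease to be large, $u$ moves to $z(X^{u^1}_t,\dots,X^{u^M}_t)$ and $I_t$ is reset to $\{1,\dots,M\}$. This rule depends only on the history of the fleet, which takes finitely many values. Hence $u\in\mcU$.

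At every time $t$, the set $I_t$ is large and its members are where they were when the current position of $u$ was chosen. Therefore $X^u_t=\sum_{l\in I_t}\alpha_lX^{u^l}_t$ is a convex combination with $\alpha_l\leq\lambda/M$. Convexity and non-negativity give
\begin{align*}
f(t,\omega,X^u_t)\leq\frac\lambda M\sum_{l=1}^Mf(t,\omega,X^{u^l}_t),
\end{align*}
and the same holds for $g$. Each intervention of $u$ is triggered by more than $M/\lambda$ new interventions in the fleet. The fixed costs of $u$ are thus at most $\lambda$ times the average fixed costs of the fleet. Finally, if $z$ is $\lambda'$-Lipschitz, then by the triangle inequality the distance travelled by $u$ is at most $\lambda'$ times the average distance travelled by the members.

It follows that $J(u)\leq CJ(\bu)$ on every path, where $C=\lambda$ if $\kappa=0$ and $C=\max(\lambda,\lambda')$ otherwise. Hence $Y\leq C(L+\eta)$. Lemmas \ref{lem:helly} and \ref{lem:lip} give the stated constants.
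\end{proof}

\begin{rem}
It is enough that $f$, $g$ and their Lipschitz constants are bounded by a Borel function $F(\omega)$ with $\mcE[F\mathbf 1_{\{F>r\}}]\to0$ as $r\to\infty$. Indeed, multiplying $f$ and $g$ by $\mathbf 1_{\{F\leq r\}}$ changes $Y$ and $L$ by at most $(T+1)\mcE[F\mathbf 1_{\{F>r\}}]$, and adaptedness of $f$ was not used. This covers the tracking cost $|B_t-x|^2$ under $G$-expectation.
\end{rem}

\section{Multiple stopping\label{sec:stop}}
Fix dates $t_1<\dots<t_n$, an integer $k$ with $1\leq k\leq n$, and bounded $\mcF_{t_i}$-measurable payments $\xi_i\geq0$. For a policy with values in $\{0,1\}^n$ we set $S(u):=\sum_iu_i\xi_i$.

In the problem with \emph{obligations}, the policies satisfy $\sum_iu_i=k$, and $Y$ and $L$ are given by \eqref{eq:YL} with $J=S$. In the problem with \emph{rights}, the policies satisfy $\sum_iu_i\leq k$, and we set
\begin{align*}
\bar Y:=\sup_u\inf_{\Prob\in\mcP}\E^\Prob[S(u)],\qquad\bar L:=\inf_{\Prob\in\mcP}\sup_u\E^\Prob[S(u)].
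\end{align*}

\begin{thm}\label{thm:stop}
We have
\begin{align*}
L\leq Y\leq\frac{2k}{k+1}L\qquad\text{and}\qquad\gamma_k\bar L\leq\bar Y\leq\bar L.
\end{align*}
Moreover, $\gamma_k\geq\gamma_3=15/19$ for all $k$, and $1-\gamma_k\sim\sqrt{2/(\pi k)}$ as $k\to\infty$.
\end{thm}

This time the policy will use not only the fraction $\theta_i$ of the fleet that exercises at date $i$, but also the amount $R_i$ that the fleet guarantees for the later dates.

\begin{lem}\label{lem:R}
Let $\eta>0$. In each of the two problems there are bounded $\mcF^*_{t_i}$-measurable variables $\theta_i\in[0,1]$ and $R_i\geq0$ such that $\theta_i$ takes finitely many values, $q_i:=k-\sum_{l\leq i}\theta_l\geq0$, $R_n=0$, and the following holds for all $\Prob\in\mcP$.
\begin{enumerate}[i)]
\item For obligations: $q_n=0$, $R_0\leq L+\eta$ and $\E^\Prob[\theta_i\xi_i+R_i\,|\,\mcF_{t_{i-1}}]\leq R_{i-1}$.
\item For rights: $R_i=0$ on $\{q_i=0\}$, $R_0\geq\bar L-\eta$ and $\E^\Prob[\theta_i\xi_i+R_i\,|\,\mcF_{t_{i-1}}]\geq R_{i-1}$.
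\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:fleet} with $J=S$ or $J=-S$, respectively, and with $M$ so large that $n\eps_M\leq\eta$. Set $\theta_i:=\frac1M\sum_lu^l_i$. The payments up to date $i$ are a.s.\ constant under each measure in $\mcP(t_i,\omega)$. Hence $G_i=\pm(\sum_{l\leq i}\theta_l\xi_l+\hat R_i)$, where $\hat R_i\geq0$, and $\hat R_i=0$ if $i=n$ or $q_i=0$. By \eqref{eq:G} we can take $R_i:=\hat R_i+(n-i)\eps_M$ in case i) and $R_i:=(\hat R_i-(n-i)\eps_M)^+$ in case ii).
\end{proof}

We next introduce the Bellman functions. Their arguments are the number $j$ of exercises left to the controller and the average number $q$ left to the fleet. For obligations we set $v_0:=0$ and
\begin{align*}
v_j(q):=\frac{j\,(q-j+2)}{(q+1)(q-j+1)},\qquad j\geq1,\ q>j-1.
\end{align*}
For rights we set $\bar v_0:=0$ and, for $j\geq1$,
\begin{align*}
\bar v_j(q):=1-\Erl(j,q-1)\ \text{ if }q\geq1,\qquad\bar v_j(q):=1/q\ \text{ if }0<q\leq1,\qquad\bar v_j(0):=0.
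\end{align*}
Note that $v_k(k)=2k/(k+1)$ and $\bar v_k(k)=\gamma_k$. We write $w_j:=1/v_j$ and $\bar w_j:=1/\bar v_j$. In particular, $\bar w_1(q)=q$ for all $q>0$.

\begin{lem}\label{lem:ode}
Let $j\geq1$. On $(j-1,\infty)$ and on $[1,\infty)$, respectively, we have
\begin{align}\label{eq:ode}
w_j'=1-v_{j-1}/v_j\qquad\text{and}\qquad\bar w_j'=1-\bar v_{j-1}/\bar v_j.
\end{align}
On these intervals, $w_j$ is increasing and concave, while $\bar w_j$ is non-decreasing and convex. Moreover, $w_j(q)\leq q-j+1$ and $v_{j-1}(q-1)\leq v_j(q)$.
\end{lem}

\begin{proof}
With $z:=q-j+1$ we have $v_j=\frac{j}{z+j}\cdot\frac{z+1}{z}$. This increases in $j$ for fixed $z$, which is the last assertion. Furthermore,
\begin{align*}
w_j=\frac1j\Big(z+j-1-\frac{j-1}{z+1}\Big),\qquad\frac{v_{j-1}}{v_j}=\frac{j-1}{j}\Big(1-\frac1{(z+1)^2}\Big).
\end{align*}
The other claims about $w_j$ follow by differentiation, since $w_j$ vanishes at $z=0$ and $0<w_j'\leq1$.

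For rights, let $e_j(q):=\sum_{i=0}^j(q-1)^i/i!$ and $e_{-1}:=0$. Then $\bar w_j=e_j/e_{j-1}$ and $e_j'=e_{j-1}$, which gives \eqref{eq:ode}. Set $\Delta_j:=\bar v_j-\bar v_{j-1}$, so that $\bar v_j'=-\bar v_j\Delta_j$. For $j\geq2$ set $H_j:=\Delta_{j-1}-\Delta_j$. Differentiation yields
\begin{align*}
\bar w_j''=\frac{\bar v_{j-1}}{\bar v_j}H_j,\qquad H_j'=-(\Delta_{j-1}+\Delta_j+\bar v_{j-1})H_j+\bar v_{j-2}H_{j-1},
\end{align*}
where the last term is absent for $j=2$. At $q=1$ we have $H_2=1$ and $H_j=0$ for $j\geq3$. Induction on $j$ gives $H_j\geq0$, which is the known convexity of Erlang's function in $j$ \cite{Mes}. Hence $\bar w_j$ is convex, and it is non-decreasing because $\bar w_j'(1)\geq0$.
\end{proof}

\begin{lem}\label{lem:step}
Let $j\geq1$, $0\leq\theta\leq\min(1,q)$, $q':=q-\theta$ and $x,R\geq0$.
\begin{enumerate}[i)]
\item If $q>j-1$, then there is an $a\in\{0,1\}$ such that $q'>j-a-1$ and
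\begin{align*}
ax+v_{j-a}(q')R\leq v_j(q)(\theta x+R).
\end{align*}
\item If $q'>0$ or $R=0$, then there is an $a\in\{0,1\}$ such that
\begin{align*}
ax+\bar v_{j-a}(q')R\geq\bar v_j(q)(\theta x+R).
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
i) Let $p:=\theta v_j(q)$. If $p\geq1$, then $a=1$ works, because $q'>j-2$ and $v_{j-1}(q')\leq v_{j-1}(q-1)\leq v_j(q)$. If $p<1$, then $\theta<w_j(q)\leq q-j+1$. Thus $q'>j-1$ and both values of $a$ are allowed. By \eqref{eq:ode},
\begin{align}\label{eq:tangent}
pv_{j-1}(q')+(1-p)v_j(q')-v_j(q)=v_j(q)v_j(q')\big[w_j(q)-w_j(q')-\theta w_j'(q')\big].
\end{align}
This is non-positive by concavity. The desired inequality therefore holds on average when $a=1$ has probability $p$, and so it holds for one of the two values.

ii) Now $p:=\theta\bar v_j(q)\leq1$. If $R=0$, take $a=1$. Otherwise $q'>0$, and by the same averaging it suffices to show that
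\begin{align*}
p\bar v_{j-1}(q')+(1-p)\bar v_j(q')\geq\bar v_j(q).
\end{align*}
If $j\geq2$ and $q'\leq1$, the left-hand side equals $1/q'\geq\max(1,1/q)\geq\bar v_j(q)$. If $j=1$ or $q'\geq1$, then \eqref{eq:tangent} holds for $\bar v$ and $\bar w$, and its right-hand side is non-negative by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
The inequalities $L\leq Y$ and $\bar Y\leq\bar L$ are immediate.

\textbf{Step 1.} Consider obligations and take the variables of Lemma~\ref{lem:R}.i). Set $j_0:=k$. If $j_{i-1}=0$, let $u_i:=0$. Otherwise let $u_i$ be the smallest $a$ given by Lemma~\ref{lem:step}.i) for $(j,q,\theta,x,R)=(j_{i-1},q_{i-1},\theta_i,\xi_i,R_i)$. Set $j_i:=j_{i-1}-u_i$. By induction $q_i>j_i-1$ for all $i$, so $q_n=0$ forces $j_n=0$. Thus $u$ is an admissible policy.

The process
\begin{align}\label{eq:Phi}
\Phi_i:=\sum_{l\leq i}u_l\xi_l+v_{j_i}(q_i)R_i
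\end{align}
is bounded, since $(j_i,q_i)$ takes finitely many values. By construction,
\begin{align*}
\Phi_i-\Phi_{i-1}\leq v_{j_{i-1}}(q_{i-1})\,(\theta_i\xi_i+R_i-R_{i-1}).
\end{align*}
Hence $\Phi$ is a supermartingale under every $\Prob\in\mcP$. Since $\Phi_n=S(u)$, we obtain $\mcE[S(u)]\leq v_k(k)(L+\eta)$, and we let $\eta\to0$.

\textbf{Step 2.} For rights we use part ii) of the two lemmas in the same way. The process \eqref{eq:Phi}, with $\bar v$ in place of $v$, is then a submartingale under every $\Prob\in\mcP$. Thus $\bar Y\geq\bar v_k(k)(\bar L-\eta)$ for every $\eta>0$.

\textbf{Step 3.} We have $\gamma_1=1$. For $k\geq2$ put $y:=1/(k-1)$. Keeping the terms with $i\leq3$ gives
\begin{align*}
\frac1{\Erl(k,k-1)}=1+(1+y)\sum_{i=0}^{k-1}\prod_{l=0}^{i-1}(1-ly)\geq1+(1+y)(4-4y+2y^2)=5-2y^2(1-y).
\end{align*}
Since $y^2(1-y)\leq1/8$ for $y\in\{1,\frac12,\frac13,\dots\}$, we get $\Erl(k,k-1)\leq4/19$, with equality for $k=3$. Finally, $\Erl(k,k-1)$ is the probability that a Poisson variable with mean $k-1$ equals $k$, given that it is at most $k$. The asymptotics follow from Stirling's formula and the central limit theorem.
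\end{proof}

\section{Application to $G$-expectation: optimality of the constants\label{sec:sharp}}
We now let $\mcP$ be the set of laws of the $G$-expectation with an arbitrary volatility interval $0<\underline\sigma<\overline\sigma$.

\begin{thm}\label{thm:sharp}
The following holds, even if we admit only data that are bounded, adapted and Lipschitz in all variables.
\begin{enumerate}[i)]
\item For every $d\geq1$ and $C<d+2$, there is a problem as in Section~\ref{sec:convex} with $\kappa=0$ and $Y>CL$.
\item For every $d\geq2$, every norm and every $C<2^d$, there is a problem as in Section~\ref{sec:convex} with $K=\kappa=1$ and $Y>CL$.
\item For every $k$, the constants $2k/(k+1)$ and $\gamma_k$ in Theorem~\ref{thm:stop} are the best ones that hold for all numbers of dates.
\end{enumerate}
\end{thm}

\subsection{Reduction to finite scripts}
We construct the examples as finite games, in which the adversary announces letters. She will then transmit these letters through the volatility.

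A \emph{script} has a finite alphabet $\Sigma$ and $n$ rounds. Round $i$ occupies $[T_{i-1},T_i)$, where $T_i:=iT/n$, and has midpoint $t_i$. The letters $s_1,\dots,s_i$ of the first $i$ rounds determine a quantity $\xi_i(s_1,\dots,s_i)\geq0$. In a stopping problem, this is the payment at date $t_i$. In the setting of Section~\ref{sec:convex}, it is a convex Lipschitz function on $U$. It is then charged as the running cost $\psi_i(t)\xi_i$, where $\psi_i$ is a Lipschitz probability density supported in $[t_i,T_i]$, and we take $g=0$.

\begin{defn}
A script \emph{has bounds $(y,\ell)$} if both of the following hold.
\begin{itemize}
\item The adversary can force a cost of at least $y$, whatever the controller does. She must choose $s_i$ as a Borel function of the earlier letters and of the controller's position, or number of remaining exercises, just before $T_{i-1}$.
\item Some fleet has average cost at most $\ell$ for every word in $\Sigma^n$. It may act at time $0$ and, as a function of $s_1,\dots,s_i$, at each time $t_i$.
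\end{itemize}
For rights, costs are replaced by rewards and both inequalities are reversed.
\end{defn}

\begin{lem}\label{lem:script}
Suppose that a script has bounds $(y,\ell)$ and let $\eta>0$. Then there is a problem of the same type under $G$-expectation, with bounded adapted Lipschitz data, such that $Y\geq y-\eta$ and $L\leq\ell$. For rights, $\bar Y\leq y+\eta$ and $\bar L\geq\ell$.
\end{lem}

\begin{proof}
Choose distinct volatilities $\sigma_s\in[\underline\sigma,\overline\sigma]$ for $s\in\Sigma$. Choose Lipschitz functions $\chi_s:\R\to[0,1]$ with disjoint supports, such that $\chi_s=1$ near $\sigma_s$. Let $Q_i(\omega)$ be the realized volatility on $[T_{i-1},t_i]$, computed from $m$ equal steps. It is a multiple of the Euclidean norm of $m$ increments, and so it is Lipschitz in $\omega$. We use the data
\begin{align}\label{eq:data}
\xi_i(\omega):=\sum_{s_1,\dots,s_i}\Big(\prod_{l\leq i}\chi_{s_l}(Q_l(\omega))\Big)\xi_i(s_1,\dots,s_i),
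\end{align}
which have the required regularity, sign and convexity.

Let $\hat s_l(\omega)$ be the letter $s$ with $\chi_s(Q_l(\omega))>0$, or a fixed letter if there is none. Then $\xi_i(\omega)\leq\xi_i(\hat s_1,\dots,\hat s_i)$. The fleet of the script, applied to the word $\hat s$, thus has average cost at most $\ell$ on every path. Hence $L\leq\ell$.

Now fix a control $u$. The letter $s_i$ that the adversary chooses against it is $\mcF^*_{T_{i-1}}$-measurable. By successive pasting there is a $\Prob\in\mcP$ under which $B$ is a Brownian motion with volatility $\sigma_{s_i}$ during round $i$. Under $\Prob$, the ratio $Q_i^2/\sigma_{s_i}^2$ has the law of the mean of $m$ squared independent standard normals. The event that $\chi_{s_i}(Q_i)=1$ for all $i$ therefore has probability tending to $1$ as $m\to\infty$, uniformly in $u$. On this event the cost is at least $y$, and elsewhere it is non-negative. Thus $Y\geq y-\eta$ for large $m$.

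For rights, let $H$ be the largest payment of the script. Apply \eqref{eq:data} to $H-\xi_i$ and subtract the result from $H$. The same argument then applies with the inequalities reversed, since the reward never exceeds $kH$.
\end{proof}

\subsection{Impulse control}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}.i)]
Let $K=1$ and $\eta\in(0,1)$.

\textbf{Step 1.} We define the script and a fleet with $d+2$ members. The members occupy the vertices $z_0,\dots,z_d$ of a non-degenerate simplex and a point $z$ in its interior. We let $U$ be the initial simplex. Placing the fleet at time $0$ has total cost at most $d+2$. There is also an \emph{active function} $\phi$, which is initially $0$.

The alphabet is $\{*,0,\dots,d\}$. The letter $*$ changes nothing. The letter $r$ sets $\phi:=\mu_r^+/\mu_r(z)$, where $\mu_r$ is the $r$th barycentric coordinate of the current simplex. The point $z$ then replaces $z_r$ as a vertex. The member at $z_r$ moves to an interior point of the new simplex at which $\phi\leq\eta$. The sum of $\phi$ over the members is thus always at most $1+\eta$.

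We keep a counter, which grows by $\eta$ in every round and by an additional $1$ for every letter other than $*$. A round is \emph{live} if the counter is below $1/\eta$ at its start. In a live round we set $\xi_i:=\eta\phi$. In the other rounds $\xi_i:=0$ and the fleet does not move. With $n:=\lceil\eta^{-2}\rceil$, the counter lies in $[1/\eta,1/\eta+2]$ after the last live round. The average cost of the fleet is therefore at most
\begin{align*}
\ell:=1+\frac{(1+\eta)(1/\eta+2)}{d+2}.
\end{align*}

\textbf{Step 2.} Let $x$ be the controller's position just before a round. If $\phi(x)\geq1$, the adversary announces $*$. Otherwise she announces an $r$ with $\mu_r(x)\geq\mu_r(z)$. Such an $r$ exists because barycentric coordinates sum to $1$. In both cases the active function of the round satisfies $\phi(x)\geq1$.

Let $n_1$ and $n_0$ be the numbers of live rounds with and without an intervention by the controller. Then $J\geq n_1+\eta n_0$. Apart from the first round, a letter other than $*$ can only follow a round with an intervention. Hence
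\begin{align*}
1/\eta\leq1+n_1+\eta(n_0+n_1)\leq1+(1+\eta)J,
\end{align*}
and we can take $y:=(1/\eta-1)/(1+\eta)$. As $y/\ell\to d+2$ when $\eta\to0$, the claim follows from Lemma~\ref{lem:script}.
\end{proof}

In the next example the coordinates live on widely separated scales. The proportional cost prevents the controller from adjusting the large coordinates to the small ones. This allows the adversary to halve, in each coordinate, the number of members that she has to move.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}.ii)]
We use coordinates with respect to a basis of unit vectors, and choose $C_*$ such that $|x_j|\leq C_*\|x\|$ for all $j$. Let $\eta\in(0,1)$ and $r_d:=\eta$. Choose $r_{d-1}\leq\dots\leq r_1$ successively, all at least $r_d$, such that
\begin{align}\label{eq:scales}
b_j:=2^d\Big(1+2\sum_{l>j}r_l\Big)\quad\text{satisfies}\quad b_j\leq\frac\eta d\cdot\frac{4^{-j}r_j}{C_*}\quad\text{for }1\leq j<d.
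\end{align}
We define $b_0$ by the same formula. Let $U:=\prod_j[-r_j,r_j]$ and let the initial position be the origin.

\textbf{Step 1.} The state of the script consists of signs $\zeta_1,\dots,\zeta_{d-1}$, initially $+1$, and an interval $[a_{-1},a_{+1}]$, initially $[-1,1]$. A letter specifies new signs and replaces the interval by its left or right third.

The fleet has one member for each $e\in\{-1,+1\}^d$. The $j$th coordinate of member $e$ is $0$ unless $e_l=\zeta_l$ for all $l<j$. In that case it is $r_je_j$ if $j<d$, and $r_da_{e_d}$ if $j=d$. Define affine functions by
\begin{align*}
A_0:=1,\qquad A_j(x):=\tfrac12\big(A_{j-1}(x)+\zeta_jx_j/r_j\big)\quad\text{for }1\leq j<d.
\end{align*}
Then $A_j$ is $C_*/r_j$-Lipschitz. By induction, $A_j$ equals $1$ at member $e$ if $e_l=\zeta_l$ for all $l\leq j$, and equals $0$ at every other member. Hence the convex function
\begin{align*}
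\phi(x):=\big(x_d/r_d-a_{+1}A_{d-1}(x)\big)^++\big(a_{-1}A_{d-1}(x)-x_d/r_d\big)^+
\end{align*}
vanishes at all members.

If no sign changes in a round, then only one member moves, at a cost of at most $1+2\eta$. If $\zeta_j$ is the first sign that changes, then every member keeps its first $j$ coordinates, so the total cost is at most $b_j$. We let the counter grow by $1+2\eta$ or $b_j$ accordingly. There are $n$ rounds, and a round is live if the counter is below $n$ at its start. In a live round we set $\xi_i:=4^d3^i\phi$. In the other rounds $\xi_i:=0$ and the fleet does not move. After the last live round the counter lies in $[n,n+b_1]$. Including the initial placement, we can take $\ell:=2^{-d}(n+b_0+b_1)$.

\textbf{Step 2.} Let $x$ be the controller's position just before round $i$. If $A_j(x)<4^{-j}$ for some $j$, the adversary takes the least such $j$ and makes a \emph{reset of level $j$}: for all $l\geq j$ she chooses $\zeta_l$ such that $\zeta_lx_l\geq0$. After the reset,
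\begin{align}\label{eq:reset}
A_l(x)\geq\tfrac12A_{l-1}(x)\geq2\cdot4^{-l}\quad\text{for all }l\geq j.
\end{align}
If there is no such $j$, she keeps the signs. In both cases $A_{d-1}(x)\geq4^{-d}$.

The current interval has length $6\cdot3^{-i}$. One of its outer thirds is thus at distance at least $3^{-i}$ from $x_d/(r_dA_{d-1}(x))$, and she chooses that third. Then $\phi(x)\geq4^{-d}3^{-i}$. In every live round the controller therefore pays at least $1$, in fixed costs or in running costs. It follows that the live rounds without a reset add at most $(1+2\eta)J$ to the counter.

Consider a reset of level $j$, and the period since the latest earlier reset of level at most $j$, or since the start if there is none. The function $A_j$ does not change during this period. Its value at the controller's position is at least $2\cdot4^{-j}$ at the beginning, by \eqref{eq:reset} or because $A_j(0)=2^{-j}$. At the end it is below $4^{-j}$. The controller has thus paid at least $4^{-j}r_j/C_*$ in proportional costs. For fixed $j$ these periods are disjoint. By \eqref{eq:scales}, all resets together add at most $\eta J$ to the counter.

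We conclude that $n\leq(1+3\eta)J$, so we can take $y:=n/(1+3\eta)$. The ratio $y/\ell$ tends to $2^d$ when first $n\to\infty$ and then $\eta\to0$, and Lemma~\ref{lem:script} applies.
\end{proof}

\begin{rem}
Convexity of the state costs cannot be dropped. Let $U$ consist of $m\geq2$ modes, let $\kappa=0$, and let $f,g\geq0$ be bounded and Borel. The best constant is then $2m-1$, the competitive ratio of \cite{BLS}.

For the upper bound, stay in a mode while it holds at least a fraction $1/(2m-1)$ of the fleet. Otherwise move to the most populated mode, which then holds more than $2/(2m-1)$. For the lower bound, repeat the proof of Theorem~\ref{thm:sharp}.i) with $\phi$ the indicator of a designated mode. Keep one member in that mode and two in every other mode. A change of designated mode then moves only one member.
\end{rem}

\subsection{Multiple stopping}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}.iii)]
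For $k=1$ both constants equal $1$, so let $k\geq2$.

\textbf{Step 1.} The two scripts have a common form. Let $\theta:=1/M$, $q_i:=k-i\theta$ and $\Sigma:=\{0,\dots,k\}$. Given numbers $\Delta_i\geq0$ determined by the letters, we set
\begin{align}\label{eq:prices}
R_0:=1,\qquad R_i:=\frac{R_{i-1}}{1+\theta\Delta_i},\qquad\xi_i:=\Delta_iR_i.
\end{align}
Then $\theta\sum_{l\leq i}\xi_l+R_i=1$. The $M$ members of the fleet take turns, so that exactly one of them exercises in each of these rounds as long as exercises remain. Whenever $q_i$ is an integer, every member has $q_i$ exercises left.

Against the controller, the adversary announces the number $j$ of exercises that he has left. Suppose that $j\geq1$ and $\Delta_i=v_j(q)-v_{j-1}(q)$ for some $q>j-1$. This is non-negative by Lemma~\ref{lem:ode}. By \eqref{eq:ode} and Taylor's formula,
\begin{align}\label{eq:indiff}
\xi_i+v_{j-1}(q)R_i=v_j(q)R_i=\frac{R_{i-1}}{w_j(q)+\theta w_j'(q)}=\big(1+O(\theta^2)\big)v_j(q+\theta)R_{i-1},
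\end{align}
uniformly for $q$ in compact subsets of $(j-1,\infty)$. The same holds for $\bar v_j$, uniformly for $q\in[1,k]$.

\textbf{Step 2.} For rights, let $n:=(k-1)M+1$, so that $q_{n-1}=1$. In a round $i<n$ with letter $j$ we use \eqref{eq:prices}, with $\Delta_i:=\bar v_j(q_i)-\bar v_{j-1}(q_i)$ if $j\geq1$ and $\Delta_i:=0$ if $j=0$. In the last round we set $\xi_n:=R_{n-1}$, and all members exercise. The average reward of the fleet is $\ell:=1$ for every word.

Define $\Phi_i$ as in \eqref{eq:Phi}, with $\bar v$ in place of $v$. Whatever the controller does, \eqref{eq:indiff} gives $\Phi_i=(1+O(\theta^2))\Phi_{i-1}$ for $i<n$. Since $\bar v_j(1)=1$ for $j\geq1$, his total reward is at most $\Phi_{n-1}=(1+O(\theta))\gamma_k$. We let $M\to\infty$ and apply Lemma~\ref{lem:script}.

\textbf{Step 3.} For obligations, let $n:=kM+1$ and $\eta>0$. In a round $i$ with letter $j$ we use \eqref{eq:prices} with
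\begin{align*}
\Delta_i:=v_j(q_i+\eta)-v_{j-1}(q_i+\eta)\ \text{ if }1\leq j\leq q_i+1,\qquad\Delta_i:=0\ \text{ otherwise}.
\end{align*}
There is one exception. The first time that the letter satisfies $j=q_{i-1}+1$, the script enters an \emph{endgame}. The price is then $0$ in the $j-1$ rounds starting with round $i$, and $2$ in all remaining rounds. At that point every member has exactly $j-1$ purchases left, and makes them at price $0$. The average cost of the fleet is thus at most $\ell:=1$ for every word.

If the endgame is entered against the controller, then he has $j$ purchases left and pays at least $2$. Suppose that it is not entered, and let $j_i$ be his number of remaining purchases after round $i$. The number $q_i+1-j_i$ starts at $1$, is a multiple of $\theta$, and falls by at most $\theta$ in each round. It does not vanish for $i\leq n-1$, so it stays positive. Hence \eqref{eq:indiff} applies in every round $i\leq n-1$ in which he has a purchase left, and $q_{n-1}=0$ gives $j_{n-1}=0$. Define $\Phi_i$ as in \eqref{eq:Phi}, with $q_i+\eta$ in place of $q_i$. His total cost is then
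\begin{align*}
\Phi_{n-1}=\big(1+O(\theta)\big)v_k(k+\eta),
\end{align*}
where the implied constant depends only on $k$ and $\eta$. Since $v_k(k)=2k/(k+1)<2$, the claim follows from Lemma~\ref{lem:script} by letting first $M\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
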